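# Label Shift as a Defense against Mislabeled Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled data are often pooled from many sources, not all of which can be trusted. Under label shift, an $\epsilon$ fraction of arbitrary sources of size $n$ forces an error of order $\epsilon/\sqrt n$ in the target class proportion, however many sources there are. This work asks whether the barrier persists when outlier sources have genuine covariates and adversarial labels. We show that the label shift itself can remove it. We construct a confidence set that uses the variation of class proportions across domains to check the labels. It is valid without any shape or anchor condition on the classes. For a fixed number of overlapping classes and a nondegenerate shift, we determine the smallest attainable diameter at each instance, up to constants. The cost of mislabeling is an explicit functional of the class likelihood ratios, and its limit for many sources ranges from $\epsilon/\sqrt n$ down to $\epsilon/n$. For two classes, this limit is $o(\epsilon/\sqrt n)$ exactly when both $\chi^2$ divergences between the classes are infinite. Without label shift, the barrier always remains.

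## 1 Introduction

A classifier is often needed in a target domain where labels are unavailable, so it must be trained on labeled data from other domains. Under *label shift*, the domains share their class-conditional distributions $G_1,\dots,G_K$ on $\mathcal X\subset\mathbb R^d$ and differ in their class proportions. With $m$ sources $P_j$ and a target $Q$, this means
$$
P_j(dx,k)=p_{jk}\,G_k(dx),\qquad Q(dx,k)=q^*_k\,G_k(dx),\qquad j\in[m],\ k\in[K]. \tag{1}
$$
We observe $n$ labeled samples from each source and $N$ unlabeled samples from the target, all independent. Adapting a classifier then rests on estimating $\mathbf q^*$ (Lipton et al., 2018).

Xu, Qian, Wang and Zou (2025) introduced a contaminated version of (1), in which an $\epsilon$ fraction of the sources is arbitrary. For fixed $K$, their estimator has error $\sqrt{\epsilon/n}+1/\sqrt{mn}+1/\sqrt N$, up to logarithms. The first term does not decrease with $m$, and such a floor is unavoidable in their model. The argument of Qiao and Valiant (2018) for untrusted batches gives a lower bound of order $\epsilon/\sqrt n$ whenever two classes overlap.

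All three experiments of Xu et al., however, create outlier sources by changing labels and leaving the covariates alone. This is also the natural model when instruments record the covariates and outside annotators supply the labels. We therefore study the following *mislabeled sources* model:
$$
\text{an adversary sees all data from (1) and rewrites the labels of at most }\epsilon m\text{ sources.} \tag{2}
$$
The new labels may depend on the covariates in any way. Is a mislabeled source as harmful as an arbitrary one?

If all domains have the same class proportions, the same floor appears. If the proportions differ, the covariates reveal the affine hull of $G_1,\dots,G_K$, and a plausible false version of $G_k$ must lie near that hull. The adversary can then no longer distort class $k$ only where classes overlap. It must also place labels $k$ where class $k$ is rare, and very few can be hidden there. Our contributions make this precise:

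- We construct a confidence polytope for $\mathbf q^*$ from a dictionary of test functions and prove an oracle inequality for its diameter. If each class has a nearly pure region and the proportions vary by a constant amount, the error is $\epsilon/n+1/\sqrt{mn}+1/\sqrt N$. With overlapping classes, no confidence set that allows arbitrary sources can match the first term.
- We identify the optimal diameter at each instance through an explicit modulus, with upper and lower bounds that differ by no logarithmic factor. The bounds match when the shift exceeds the sampling noise of one source and, for $K>2$, has comparable strength in all directions.
- We evaluate the modulus. Likelihood ratios with tail exponent $\alpha\in[0,1)$ give the floor $\epsilon n^{-1/(1+\alpha)}$. Additional sources then keep helping far beyond the usual saturation point $m\asymp\epsilon^{-2}$.

### 1.1 Related Work

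*Learning from untrusted batches* began with Qiao and Valiant (2018). Chen, Li and Moitra (2020), Jain and Orlitsky (2020) and Konstantinov et al. (2020) developed efficient algorithms and extensions to classification. In these works a corrupted batch is arbitrary. For a contaminated binomial proportion $p$, Cho, Luo and Gao (2025) obtain the local contamination cost $\epsilon\sqrt{p(1-p)/n}+\epsilon/n$, so rare events are known to be hard to distort. We show how label shift carries this accuracy over to $\mathbf q^*$, whose entries are not small. Peng et al. (2025) study label poisoning of heterogeneous workers, but their subject is the error of gradient aggregation.

*Mixtures with varying weights* have a large literature. Henry, Kitamura and Salanié (2014) characterize what unlabeled data identify when the weights move and the components do not. Point identification follows under irreducibility, tail or anchor assumptions (Scott, Blanchard and Handy, 2013; Jochmans, Henry and Salanié, 2017; Roberts et al., 2022). We borrow their geometry, but our coverage guarantee makes none of these assumptions. The contaminated labels must themselves certify how pure a region is.

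*Finite-sample inference under label shift* was studied for clean data by Si et al. (2024) and Li, Han and Ma (2026). Our last step follows the latter in describing the confidence set by constraints. Measuring difficulty by a local modulus goes back to Donoho and Liu (1991) and Cai and Low (2004).

### 1.2 Structure and Notation

Section 2 describes the method, and Section 3 states its guarantees and the lower bound. Section 4 evaluates the rate in examples, and Section 5 concludes. All proofs are in the Appendix.

The target is domain $0$, so $\mathbf p_0=\mathbf q^*$, $n_0=N$, and $n_j=n$ for $j\in[m]$. Let $\bar G=K^{-1}\sum_kG_k$ and $\pi_k=dG_k/d\bar G$, so that $\sum_k\pi_k=K$. Integrals are with respect to $\bar G$. We write $\|f\|^2=\int f^2$, $G_kf=\int\pi_kf$ and $x_-=\max(-x,0)$. Let $\mathcal V=\{\mathbf v\in\mathbb R^K:\sum_lv_l=0\}$ and $\nu_{\mathbf v}=\sum_lv_l\pi_l$. The probability simplex is $\triangle_K$, and diameters are measured in $\ell_\infty$. The constants $c,C,C_0,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K$ and the constants in the assumptions.

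## 2 Methodology

Fix a pretrained classifier $\mathbf h:\mathcal X\to\triangle_K$, which need not be accurate or calibrated. Let $\mathbf M$ be its confusion matrix, with columns $\boldsymbol\mu_k=G_k\mathbf h$. The target mean of $\mathbf h$ is $\mathbf M\mathbf q^*$, so the task is to locate the $\boldsymbol\mu_k$. If $\mathbf M$ is invertible, every bounded $f$ satisfies
$$
G_kf=\boldsymbol\mu_k^\top\boldsymbol\beta_f\quad\text{for all }k,\qquad\text{where }\boldsymbol\beta_f=\mathbf M^{-\top}(G_lf)_{l\in[K]}. \tag{3}
$$
We estimate $G_kf$ from the labels and $\boldsymbol\beta_f$ from the covariates alone. Each $f$ then gives a linear constraint on $\boldsymbol\mu_k$.

Let $\mathcal F$ be a finite dictionary of functions $\mathcal X\to[0,1]$ that contains $h_1,\dots,h_K$. For a level $\tau\in(0,0.1]$, put
$$
L=\log(|\mathcal F|/\tau),\qquad \bar\epsilon=\epsilon+\sqrt{L/m}.
$$

### 2.1 Robust Intervals from the Labels

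Let $\psi$ be a lower bound on the class proportions, and let $s=\lfloor n\psi/2\rfloor$. Fix $k$ and $f$. Call a source *eligible* if it reports at least $s$ samples with label $k$, and let $z_1,\dots,z_s$ be the values of $f$ on the first $s$ of them. Write $\bar z$ for their mean and $W$ for their centered sum of squares. Let $W_i$ be the centered sum of squares of the sample without $z_i$. Define
$$
\phi(t)=\sum_{i=1}^s\lambda_i(t)(z_i-t),\qquad
\lambda_i(t)=\Big\{1+W_i+\Big(\sum_{l\ne i}(z_l-t)\Big)^2\Big\}^{-1/2}. \tag{4}
$$
Let $\phi_j$ be this function for source $j$, with $\phi_j=0$ if the source is not eligible.

The weight $\lambda_i$ does not involve $z_i$, a leave-one-out device familiar from Stein's method. Hence $\phi(G_kf)$ has mean exactly zero, even for skewed data. We will show that $\phi$ is also bounded by a universal constant. Exact centering matters here, because the skewness bias of a median of source means can be of order $1/n$, which exceeds $\epsilon/n$.

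For a large constant $C_1$, let $I_k(f)$ be the convex hull of the accepted values $t\in[0,1]$, where:

- if $\bar\epsilon\le1/(8C_1)$, we accept $t$ when $|\sum_j\phi_j(t)|\le C_1\bar\epsilon m$;
- otherwise, we accept $t$ when more than $m/2$ sources are eligible and satisfy $s|\bar z-t|\le C_1\sqrt{1+W}$.

### 2.2 Regression from the Covariates

By (3), $f-\boldsymbol\beta_f^\top\mathbf h$ has mean zero in every domain. We use this through a split-sample instrumental regression, in the spirit of Angrist and Krueger (1995).

Split the covariates of each domain $j=0,\dots,m$ into halves. Let row $j$ of $\mathbf H$ be $\sqrt{n_j}$ times the first-half mean of $\mathbf h^\top$. Define $\mathbf H'$ in the same way from the second half, and define the vector $\mathbf F_f$ from the second-half means of $f$. Set
$$
\mathbf U=\mathbf H(\mathbf H^\top\mathbf H)^{-1/2},\qquad
\hat{\boldsymbol\beta}_f=(\mathbf U^\top\mathbf H')^{-1}\mathbf U^\top\mathbf F_f,\qquad
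\hat S=\min\{\sigma_{\min}(\mathbf H),\sigma_{\min}(\mathbf U^\top\mathbf H')\}^2 .
$$
Let $\|f\|_*^2$ be the mean of $f^2$ over all source covariates. For a large constant $C_2$, the error allowance is
$$
\hat w_f=C_2\Big(\|f\|_*\sqrt{L/\hat S}+L/\hat S\Big).
$$
If either inverse fails to exist, set $\hat S=0$, $\hat{\boldsymbol\beta}_f=\mathbf 0$ and $\hat w_f=\infty$.

### 2.3 The Confidence Polytope

**Algorithm 1.**

1. Compute $I_k(f)$, $\hat{\boldsymbol\beta}_f$ and $\hat w_f$ for all $k\in[K]$ and $f\in\mathcal F$.
2. Let $\mathcal C_k$ be the set of $\boldsymbol\mu\in\triangle_K$ such that $\mu_l\in I_k(h_l)$ for all $l$, and $\operatorname{dist}(\boldsymbol\mu^\top\hat{\boldsymbol\beta}_f,I_k(f))\le\hat w_f$ for all $f\in\mathcal F$.
3. With $\bar{\mathbf h}_0$ the target sample mean of $\mathbf h$, return
$$
\hat{\mathcal Q}=\Big\{\mathbf q\in\triangle_K:\ \Big\|\sum_kq_k\boldsymbol\mu_k'-\bar{\mathbf h}_0\Big\|_\infty\le\sqrt{L/N}\ \text{ for some }\boldsymbol\mu'_k\in\mathcal C_k,\ k\in[K]\Big\}
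$$
and any point $\hat{\mathbf q}$ of this set, or an arbitrary point if it is empty.

The constraints are linear in the variables $q_k$ and $q_k\boldsymbol\mu_k'$, so the last step is a linear program.

## 3 Theory

We first bound the diameter for a general dictionary. We then optimize the dictionary and show that no other procedure does better. An *instance* is $\theta=(G_1,\dots,G_K,\mathbf p_0,\dots,\mathbf p_m)$.

**Assumption 1.** The instance lies in $\Theta(\psi,\gamma)$, the set of instances with $\min_{j,k}p_{jk}\ge\psi$ and $\sigma_{\min}(\mathbf M)\ge\gamma$. The constants $\psi,\gamma>0$ are known.

These are the usual balance and identifiability conditions. Nothing else is required of the $G_k$.

**Assumption 2.** We have $\epsilon\le0.45$, $n\ge C_0$ and $m\ge C_0L$ for a large constant $C_0$. For simplicity, $n$ and $N$ are even.

The amount of label shift enters through
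$$
S=\lambda_{\min}\Big(\sum_{j=0}^mn_j\mathbf p_j\mathbf p_j^\top\Big),\qquad
S_+=\sum_{j=0}^mn_j\|\mathbf p_j-\bar{\mathbf p}\|_2^2,
$$
where $\bar{\mathbf p}$ is the $n_j$-weighted mean of the $\mathbf p_j$. The first quantity measures the shift in its weakest direction, and the second measures its total size. Section A.3 shows that $S\le\min(S_+,mn)$, and that $S\asymp S_+$ whenever $K=2$ or $S\asymp mn$. The condition $S\ge C_0m$ used below asks that the proportions vary by more than the sampling error $n^{-1/2}$ of one source.

The next two lemmas describe the ingredients of Algorithm 1 under model (2) and Assumptions 1–2.

**Lemma 1.** With probability at least $1-\tau/3$, for all $k$ and $f\in\mathcal F$, the interval $I_k(f)$ contains $G_kf$ and has length $\lesssim\bar\epsilon\{\sqrt{\operatorname{Var}_{G_k}(f)/n}+1/n\}$.

**Lemma 2.** With probability at least $1-\tau/3$, for all $f\in\mathcal F$,
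$$
\|\hat{\boldsymbol\beta}_f-\boldsymbol\beta_f\|_2\le\hat w_f\lesssim\|f\|\sqrt{L/\hat S}+L/\hat S .
$$
If $S\ge C_0m$, then $\hat S\gtrsim S$ on the same event.

Now consider replacing $\pi_k$ by $\pi_k+\nu_{\mathbf v}$. The lemmas suggest the tolerances
$$
e_k(f)=\epsilon\sqrt{G_kf^2/n}+\epsilon/n,\qquad w(f)=\|f\|/\sqrt S+1/S .
$$
The perturbations that $f$ cannot exclude form the closed convex set
$$
B_k(f)=\Big\{\mathbf v\in\mathcal V:\ \Big|\int\nu_{\mathbf v}f\Big|\le e_k(f)+w(f),\quad\int(\pi_k+\nu_{\mathbf v})f\ge-w(f)\Big\}. \tag{5}
$$
Let $\rho_{\mathcal F}(\epsilon,S)=\max_k\sup\{\|\mathbf v\|_\infty:\mathbf v\in\bigcap_{f\in\mathcal F}B_k(f)\}$.

**Theorem 1.** Under model (2) and Assumptions 1–2, with probability at least $1-\tau$, the set $\hat{\mathcal Q}$ contains $\mathbf q^*$ and has diameter $\lesssim\sqrt{L/N}+\bar\epsilon/\sqrt n$. If $S\ge C_0m$, then on the same event
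$$
\operatorname{diam}\hat{\mathcal Q}\lesssim\sqrt{L/N}+\min\big\{\bar\epsilon/\sqrt n,\ \rho_{\mathcal F}(\bar\epsilon,S/L)\big\}. \tag{6}
$$

The procedure does not need to know $S$, or which members of $\mathcal F$ are useful. The size of the dictionary enters only through $L$. The simplest useful functions are indicators of nearly pure regions.

**Corollary 1.** Suppose that $\mathcal F$ contains the indicators of sets $A_1,\dots,A_K$ with $G_l(A_l)\ge b$ and $G_k(A_l)\le G_l(A_l)/t$ for all $k\ne l$, where $t\ge4K$. Then
$$
\rho_{\mathcal F}(\epsilon,S)\lesssim\frac{\epsilon}{\sqrt{nbt}}+\frac\epsilon{nb}+\frac1{\sqrt{Sb}}+\frac1{Sb}.
$$
In particular, if $b\asymp1$, $t\gtrsim n$ and $S\asymp mn$, the bound (6) is $\lesssim\epsilon/n+\sqrt{L/(mn)}+\sqrt{L/N}$.

We turn to optimality, taking $\epsilon>0$. Call a confidence set *honest* if it covers the target proportion with probability at least $0.9$ for every instance in $\Theta(\psi,\gamma)$ and every adversary in (2). Let $D(\theta)$ be the infimum of those $\delta$ for which some honest set has diameter at most $\delta$ with probability at least $0.9$ under $\theta$, against every such adversary.

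With $0/0=0$, define
$$
J_k(\mathbf v)=\int\min\Big\{\frac{n\nu_{\mathbf v}^2}{\epsilon^2\pi_k},\ \frac{n|\nu_{\mathbf v}|}\epsilon,\ S\nu_{\mathbf v}^2\Big\}+S\int(\pi_k+\nu_{\mathbf v})_-^2, \tag{7}
$$
$$
\rho(\epsilon,S)=\max_k\sup\{\|\mathbf v\|_\infty:\mathbf v\in\mathcal V,\ J_k(\mathbf v)\le1\},\qquad
r(S)=\frac1{\sqrt N}+\frac1{\sqrt{mn}}+\min\Big\{\frac\epsilon{\sqrt n},\ \rho(\epsilon,S)\Big\}.
$$
The minimum in (7) compares three ways to hide a perturbation at a point. It can pass as an ordinary fluctuation of class $k$, be so rare that it affects only an $\epsilon$ fraction of the sources, or leave the affine hull by an undetectable amount. The last term charges for making a density negative.

**Theorem 2.** Let Assumptions 1–2 hold with $L=\log(20K^3)$, and let $S\ge C_0m$. Then
$$D(\theta)\lesssim r(S).$$
Algorithm 1 attains this bound with a dictionary of at most $2K^3$ functions.

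**Theorem 3.** Let $\theta\in\Theta(2\psi,2\gamma)$, and suppose that $\int\min(\pi_k,\pi_l)\ge\omega$ for some $k\ne l$ and a constant $\omega>0$. There are an instance $\theta'\in\Theta(\psi,\gamma)$ and an adversary as in (2) with two properties:

1. The target proportion of $\theta'$ satisfies $\|\mathbf q'-\mathbf q^*\|_\infty\gtrsim r(S_+)$.
2. The corrupted data under $\theta'$ are within total variation $1/2$ of the clean data under $\theta$.

Consequently,
$$D(\theta)\gtrsim r(S_+),$$
and every estimator has error $\gtrsim r(S_+)$ with probability at least $1/4$ in one of the two situations. If the adversary may also replace covariates, these statements hold with $\epsilon/\sqrt n$ in place of $r(S_+)$.

Under the hypotheses of both theorems and $S_+\lesssim S$, which is automatic for two classes, we obtain
$$
D(\theta)\asymp\frac1{\sqrt N}+\frac1{\sqrt{mn}}+\min\Big\{\frac\epsilon{\sqrt n},\ \rho(\epsilon,S)\Big\}. \tag{8}
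$$
Section A.3 shows that $\rho(\epsilon,S)\gtrsim\epsilon/n+S^{-1/2}$. Hence $\epsilon/n$ is the smallest possible floor. It also follows that label shift is necessary for any gain: if $S_+\lesssim n/\epsilon^2$, mislabeling alone already forces the error $\epsilon/\sqrt n$.

The dictionary in Theorem 2 depends on the instance, although its coverage holds on all of $\Theta(\psi,\gamma)$. As the number of sources grows, one fixed sequence of dictionaries reaches the floor at every instance. Write $\rho_\infty=\inf_S\rho(\epsilon,S)$.

**Corollary 2.** Enumerate the $[0,1]$-valued step functions with rational values on finitely many rational boxes. Let $\mathcal F_m$ consist of the first $m$ of them and $h_1,\dots,h_K$. Fix $n,\epsilon,\tau$ and the $G_k$, and let $m\to\infty$ under Assumptions 1–2, with $N\ge m$ and $S\ge C_0m$. With probability at least $1-\tau$,
$$\operatorname{diam}\hat{\mathcal Q}\le C\min\{\epsilon/\sqrt n,\rho_\infty\}+o(1).$$

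Theorem 3 matches this limit, with no condition on $S_+/S$.

**Remark 1 (Unknown contamination level).** The event in Theorem 1 concerns only the clean data and does not depend on $\epsilon$. Lepski's rule therefore gives a point estimate that does not use $\epsilon$. Among the multiples of $1/m$ in $[0,0.45]$, take the smallest $\epsilon'$ for which the sets computed at all levels $\ge\epsilon'$ have a common point. This point lies in the set computed at the true level, so it obeys the same error bound.

**Remark 2 (Target classifiers).** Given finitely many classifiers $g$, add the indicators $\mathbb 1\{g\ne k\}$ to $\mathcal F$. Minimize $\sum_k\hat q_k\boldsymbol\mu_k'^\top\hat{\boldsymbol\beta}_{\mathbb 1\{g\ne k\}}$, where the $\boldsymbol\mu_k'$ come from Step 3. When $S\ge C_0m$, Lemma 2 and (10) below bound the excess target risk by a constant times the right side of (6) plus $\sqrt{L/S}$.

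## 4 Examples

### 4.1 Polynomial Tails

**Corollary 3.** In the setting of (8), let $S\ge n/\epsilon^2$ and fix $\alpha\in[0,1)$. Suppose that, for all $t\ge1$,
$$
G_l\big(\pi_l\ge t\max_{k\ne l}\pi_k\big)\gtrsim t^{-\alpha}\ \text{ for every }l,\qquad
G_l(\pi_l\ge t\pi_k)\lesssim t^{-\alpha}\ \text{ for one fixed pair }k\ne l .
$$
Then
$$
D(\theta)\asymp N^{-1/2}+(\epsilon/\sqrt n)^{\alpha}S^{-(1-\alpha)/2}+\epsilon\,n^{-1/(1+\alpha)} .
$$

When $S\asymp mn$ and $N\ge mn$, this result and (8) give three regimes.

| Number of sources | Optimal diameter, mislabeled sources | Lower bound, arbitrary sources |
|---|---|---|
| $m\lesssim\epsilon^{-2}$ | $(mn)^{-1/2}$ | $(mn)^{-1/2}$ |
| $\epsilon^{-2}\lesssim m\lesssim\epsilon^{-2}n^{1/(1+\alpha)}$ | $\epsilon^\alpha m^{-(1-\alpha)/2}n^{-1/2}$ | $\epsilon n^{-1/2}$ |
| $m\gtrsim\epsilon^{-2}n^{1/(1+\alpha)}$ | $\epsilon n^{-1/(1+\alpha)}$ | $\epsilon n^{-1/2}$ |

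The uniform distributions on $[0,2]$ and $[1,3]$ have $\alpha=0$ and floor $\epsilon/n$, although they share half their mass. The densities $3x^2$ and $3(1-x)^2$ on $[0,1]$ have no pure region. They have $\alpha=1/2$ and floor $\epsilon n^{-2/3}$.

### 4.2 A Dichotomy for Two Classes

Write $\chi^2(G_l\|G_k)=\int(\pi_l-\pi_k)^2/\pi_k\in[0,\infty]$.

**Corollary 4.** Let $K=2$, fix $G_1\neq G_2$, and let $n\to\infty$ with $\epsilon^2S/n\to\infty$. Then $\rho(\epsilon,S)=o(\epsilon/\sqrt n)$ if and only if $\chi^2(G_1\|G_2)=\chi^2(G_2\|G_1)=\infty$.

A finite but large divergence can still help for a long time. The classes $\mathcal N(0,1)$ and $\mathcal N(4,1)$ used by Xu et al. have $\chi^2=e^{16}-1$, so their floor is eventually of order $\epsilon/\sqrt n$. Yet the sets $(-\infty,0]$ and $[4,\infty)$ satisfy Corollary 1 with $b=1/2$ and $t\approx1.6\times10^4$. The contamination term therefore has the form $\epsilon/n$ for all $n\le t$.

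## 5 Concluding Remarks

Mislabeled sources can be far less harmful than arbitrary ones, and the difference is created by label shift. We have determined its size at each instance and given a procedure that attains it.

Several questions remain. First, we treat $K$ as fixed and have not optimized constants or tested the method numerically. Second, our bounds need not match when $S<C_0m$, or when $K>2$ and the shift is much weaker in some directions than in others. Third, it would be useful to allow a small fraction of arbitrary sources alongside a larger fraction of mislabeled ones.

# Appendix

## A Proof of Theoretical Results

Sections A.1–A.5 prove the upper bounds, Section A.6 proves the lower bound, and Section A.7 treats the examples. In A.1 and A.2, each concentration inequality is applied with failure probability $e^{-CL}$. For large $C$, this permits a union bound over the $O(K|\mathcal F|)$ events involved.

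### A.1 Proof of Lemma 1

Fix $k$ and $f$, and write $t^*=G_kf$ and $\sigma^2=\operatorname{Var}_{G_k}(f)$. In the clean data, each source is eligible with probability at least $1-e^{-n\psi/8}\ge0.99$. Given the labels of an eligible source, its $z_i$ are i.i.d. in $[0,1]$ with mean $t^*$ and variance $\sigma^2$.

**Boundedness and variation of $\phi$.** Put $d_i=z_i-\bar z$ and $u=(s-1)(\bar z-t)$. Consider the points of $\mathbb R^2$
$$
y=(u,\sqrt{1+W}),\qquad y_i=(u-d_i,\sqrt{1+W_i}).
$$
Then $\lambda_i=1/|y_i|$ and $z_i-t=(u-d_i+sd_i)/(s-1)$, so
$$
\phi=\frac1{s-1}\sum_i\frac{u-d_i}{|y_i|}+\frac s{s-1}\sum_i\frac{d_i}{|y_i|}.
$$
The first term is monotone in $u$ and lies in $[-2,2]$.

For the second term, $W-W_i=sd_i^2/(s-1)\le2d_i^2$ gives $|y-y_i|\le2|d_i|\le2$. Every point of the segment from $y$ to $y_i$ therefore has norm at least $\max(1,|y|-2)\ge|y|/3$. The Hessian of $\Psi(x)=1/|x|$ has operator norm $2/|x|^3$. Since $\sum_id_i=0$,
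$$
\Big|\frac d{du}\sum_i\frac{d_i}{|y_i|}\Big|
=\Big|\sum_id_i\{\partial_1\Psi(y_i)-\partial_1\Psi(y)\}\Big|
\le\frac{108\,W}{(1+W+u^2)^{3/2}} .
$$
The right side has integral at most $216$ over $u\in\mathbb R$, and $\sum_id_i/|y_i|\to0$ as $|u|\to\infty$. Thus the supremum norm and the total variation of $\phi$ are bounded by universal constants, for all $z\in[0,1]^s$.

**Uniform concentration.** By the Jordan decomposition, each clean $\phi_j$ is a fixed constant times a difference of two nondecreasing continuous functions with values in $[0,1]$. Let $a_1,\dots,a_m$ be independent random functions of the latter type. Write $a_j(t)=\Pr(V_j\le a_j(t)\mid a_j)$ with independent uniform variables $V_j$. With Rademacher signs $\varsigma_j$, symmetrization and Jensen's inequality give
$$
\mathbb E\sup_t\Big|\sum_j\{a_j(t)-\mathbb Ea_j(t)\}\Big|\le2\,\mathbb E\sup_t\Big|\sum_j\varsigma_j\mathbb 1\{V_j\le a_j(t)\}\Big|\le4\sqrt m .
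$$
The last step is Doob's inequality, which applies because the index sets are nested in $t$. McDiarmid's inequality adds $O(\sqrt{mL})$, and the adversary changes $\sum_j\phi_j$ by $O(\epsilon m)$. Hence, for large $C_1$,
$$
\sup_{t\in[0,1]}\Big|\sum_j\phi_j^{\rm observed}(t)-\sum_j\mathbb E\phi_j^{\rm clean}(t)\Big|\le C_1\bar\epsilon m .
$$

**The first rule.** For an eligible clean source, independence gives $\mathbb E\phi(t)=s(t^*-t)\,\mathbb E\lambda_1(t)$. In particular, $t^*$ is accepted. With $x=s|t-t^*|$, we have $\mathbb E\lambda_1^{-2}\le1+2s\sigma^2+x^2$. By Jensen's inequality, every accepted $t$ satisfies
$$
\frac{x}{\sqrt{1+2s\sigma^2+x^2}}\le4C_1\bar\epsilon\le\frac12 .
$$
This gives $x\lesssim\bar\epsilon(1+\sqrt s\,\sigma)$, as claimed.

**The second rule.** The sum $\sum_i(z_i-t^*)^2$ has mean $s\sigma^2$ and variance at most $s\sigma^2$. Call a clean source *good* if it is eligible and
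$$
s|\bar z-t^*|\le10\sqrt s\,\sigma,\qquad\Big|\sum_i(z_i-t^*)^2-s\sigma^2\Big|\le10\sqrt s\,\sigma .
$$
By Chebyshev's inequality, this has probability at least $0.97$. A good source has $|W-s\sigma^2|\le10\sqrt s\,\sigma+25$, so $1+W\asymp1+s\sigma^2$.

By Hoeffding's inequality at least $0.96m$ sources are good, and at least $0.51m$ of these are unaltered. For large $C_1$ they all vote for $t^*$. Any accepted $t$ receives a vote from one of them, so $s|t-t^*|\lesssim1+\sqrt s\,\sigma$. Since $\bar\epsilon\gtrsim1$ in this case, the claim follows. ∎

### A.2 Proof of Lemma 2

The first claim is trivial if $\hat S=0$, so assume $\hat S>0$. Let $u=f-\boldsymbol\beta_f^\top\mathbf h$. By (3), $\|\boldsymbol\beta_f\|_2\lesssim\|f\|$. Hence $|u|\lesssim1$, and in every domain $u$ has mean zero and variance $\lesssim\|f\|^2$. Moreover,
$$
\hat{\boldsymbol\beta}_f-\boldsymbol\beta_f=(\mathbf U^\top\mathbf H')^{-1}\mathbf U^\top\mathbf F_u .
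$$
Condition on the first halves. Coordinate $l$ of $\mathbf U^\top\mathbf F_u$ is the sum of the independent centered variables $2U_{jl}u(x_{ji})/\sqrt{n_j}$ over the second halves. Its variance is $\lesssim\|f\|^2$, because $\sum_jU_{jl}^2=1$. Row $j$ of $\mathbf H$ has norm at most $\sqrt{n_j}$, so each summand is $O(1/\sigma_{\min}(\mathbf H))$. Bernstein's inequality yields
$$
\|\hat{\boldsymbol\beta}_f-\boldsymbol\beta_f\|_2\lesssim\|f\|\sqrt{L/\hat S}+L/\hat S .
$$

Next, $\mathbb E\|f\|_*^2\asymp\|f\|^2$ by Assumption 1. By Bernstein's inequality, $\|f\|_*$ is within $O(\sqrt{L/(mn)})$ of $(\mathbb E\|f\|_*^2)^{1/2}$. Applying $\mathbf H$ to a unit vector orthogonal to row $0$ shows that $\hat S\le mn$. Thus $\|f\|$ and $\|f\|_*$ are interchangeable in the last display, which proves the first claim for large $C_2$.

For the second claim, $\mathbb E\mathbf H=\mathbb E\mathbf H'$ has rows $\sqrt{n_j}\,\mathbf p_j^\top\mathbf M^\top$, so its smallest singular value is at least $\gamma\sqrt S$. Within each column, the entries of $\mathbf H-\mathbb E\mathbf H$ are independent and sub-Gaussian with a constant parameter. Hence $\|\mathbf H-\mathbb E\mathbf H\|_F^2\lesssim m+L\lesssim m$, and the same holds for $\mathbf H'$. Since
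$$\sigma_{\min}(\mathbf U^\top\mathbf H')\ge\sigma_{\min}(\mathbf H)-\|\mathbf H'-\mathbf H\|_F,$$
we obtain $\hat S^{1/2}\ge\gamma\sqrt S-C\sqrt m\gtrsim\sqrt S$. ∎

### A.3 Properties of the Shift and the Moduli

Evaluating the quadratic form that defines $S$ at unit vectors orthogonal to $\bar{\mathbf p}$ and to $\mathbf p_0$ gives $S\le S_+$ and $S\le mn$. Also, $S_+\le\sum_jn_j\|\mathbf p_j-\mathbf p_0\|_2^2\le2mn$. For $K=2$ and a unit vector $\mathbf u$,
$$
\sum_jn_j(\mathbf u^\top\mathbf p_j)^2=(mn+N)(\mathbf u^\top\bar{\mathbf p})^2+\tfrac12S_+(u_1-u_2)^2\ge S_+/8,
$$
because $|u_i|\le|\mathbf u^\top\bar{\mathbf p}|+|u_1-u_2|$. This proves the claims about $S$ and $S_+$.

For $t\in[0,1]$ we have $(\pi_k+t\nu)_-\le t(\pi_k+\nu)_-$. Together with (5) and (7), this gives, for $t\in[0,1]$ and $a\ge1$,
$$
J_k(t\mathbf v)\le tJ_k(\mathbf v),\qquad
\rho(\epsilon,S)\le\rho(\epsilon,S/a)\le a\rho(\epsilon,S),\qquad
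\rho_{\mathcal F}(a\epsilon,S/a)\le a\rho_{\mathcal F}(\epsilon,S). \tag{9}
$$
Finally, $J_k(\mathbf v)\le2SK^2\|\mathbf v\|_\infty^2$. For the coordinate vectors $\mathbf e_l$ and $\delta\in[0,1]$, we also have $J_k(\delta\mathbf e_l-\delta\mathbf e_k)\le2n\delta/\epsilon$. Therefore $\rho(\epsilon,S)\gtrsim S^{-1/2}+\epsilon/n$.

### A.4 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Hoeffding's inequality, $\|\bar{\mathbf h}_0-\mathbf M\mathbf q^*\|_\infty\le\sqrt{L/N}$ with probability at least $1-\tau/3$. Work on this event and on those of Lemmas 1 and 2. By (3), $\boldsymbol\mu_k\in\mathcal C_k$ for every $k$, so $\mathbf q^*\in\hat{\mathcal Q}$.

Take $\mathbf q\in\hat{\mathcal Q}$ with its vectors $\boldsymbol\mu_k'$, and let $\mathbf v_k=\mathbf M^{-1}(\boldsymbol\mu'_k-\boldsymbol\mu_k)$. The columns of $\mathbf M$ sum to one, so $\mathbf v_k\in\mathcal V$. Since $\sum_kq_k\boldsymbol\mu_k'=\mathbf M(\mathbf q+\sum_kq_k\mathbf v_k)$,
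$$
\|\mathbf q-\mathbf q^*\|_\infty\lesssim\sqrt{L/N}+\max_k\|\mathbf v_k\|_\infty .
$$
The constraints $\mu_l\in I_k(h_l)$ give $\|\mathbf v_k\|_\infty\lesssim\bar\epsilon/\sqrt n$, which proves the first bound.

For the second bound, note that
$$
\boldsymbol\mu_k'^\top\boldsymbol\beta_f=\int(\pi_k+\nu_{\mathbf v_k})f. \tag{10}
$$
This number is within $2\hat w_f$ of $I_k(f)$, and $I_k(f)\subset[0,1]$. If $S\ge C_0m$, the two lemmas show that $\mathbf v_k/C$ satisfies both inequalities in (5) with parameters $(\bar\epsilon,S/L)$, for every $f\in\mathcal F$. Hence $\|\mathbf v_k\|_\infty\lesssim\rho_{\mathcal F}(\bar\epsilon,S/L)$. ∎

*Proof of Corollary 1.* Let $\mathbf v\in\bigcap_fB_k(f)$, and choose $l$ to maximize $|v_l|$ over $l\ne k$. Then $\|\mathbf v\|_1\le2K|v_l|$. For $f=\mathbb 1_{A_l}$ and $b_l=G_l(A_l)$, we have $\|f\|^2\le b_l$, and so
$$
\frac{b_l|v_l|}2\le b_l|v_l|\Big(1-\frac{2K}t\Big)\le\Big|\int\nu_{\mathbf v}f\Big|\le\epsilon\sqrt{\frac{b_l}{nt}}+\frac\epsilon n+\sqrt{\frac{b_l}S}+\frac1S .
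$$
Divide by $b_l\ge b$. ∎

### A.5 Proof of Theorem 2 and Corollary 2

The following lemma connects test functions with the modulus (7).

**Lemma 3.** Let $S\ge n/\epsilon^2$. If $\mathbf v\in B_k(f)$ for every measurable $f:\mathcal X\to[0,1]$, then $\|\mathbf v\|_\infty\le C\rho(\epsilon,S)$.

*Proof.* Write $\nu=\nu_{\mathbf v}$. Taking $f=h_l$ shows that $\|\mathbf M\mathbf v\|_\infty\le4$, so $|\nu|\le C'$ for a constant $C'$.

Let $J_\pm$ be the first integral in (7) restricted to $\{\pm\nu>0\}$, and take
$$
f_\pm=\min\Big\{\frac{|\nu|}{\epsilon\pi_k},\ 1,\ \frac{\epsilon S|\nu|}n\Big\}\mathbb 1\{\pm\nu>0\}.
$$
Then $|\int\nu f_\pm|=\epsilon J_\pm/n$. Pointwise, $\pi_kf_\pm^2\le|\nu|f_\pm/\epsilon$ and $f_\pm^2\le\epsilon S|\nu|f_\pm/n$. Consequently,
$$
G_kf_\pm^2\le J_\pm/n,\qquad\|f_\pm\|^2\le\epsilon^2SJ_\pm/n^2 .
$$
Since $1/S\le\epsilon/n$, the first inequality in (5) gives $J_\pm\le2\sqrt{J_\pm}+2$. Thus $J_\pm\le8$.

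Now let $\zeta=(\pi_k+\nu)_-$ and $f=\zeta/C'$. The second inequality in (5) gives $S\|\zeta\|^2\le\sqrt S\|\zeta\|+C'$, so $S\|\zeta\|^2\lesssim1$. Hence $J_k(\mathbf v)\le C$ for some $C\ge1$, and (9) gives $J_k(\mathbf v/C)\le1$. ∎

*Proof of Theorem 2.* Take $\tau=0.1$. If $S<n/\epsilon^2$, then $\rho(\epsilon,S)\gtrsim\epsilon/\sqrt n$, and the first bound of Theorem 1 suffices.

Otherwise, $S\le mn$ implies $\epsilon\ge m^{-1/2}$, so $\bar\epsilon\lesssim\epsilon$. Put $R=2C\rho(\epsilon,S)$, with $C$ from Lemma 3. For each $k$, $l$ and sign, consider the face
$$
\{\mathbf v\in\mathcal V:\|\mathbf v\|_\infty\le R,\ v_l=\pm R\}.
$$
It is compact and convex, and has dimension at most $K-2$. By Lemma 3, it misses $\bigcap_fB_k(f)$, where $f$ ranges over all measurable functions into $[0,1]$. By Helly's theorem, at most $K-1$ of these functions already exclude the face.

Collect these functions over the $2K^2$ choices, and add $h_1,\dots,h_K$. The resulting dictionary has at most $2K^3$ members. Each set $\bigcap_{f\in\mathcal F}B_k(f)$ is convex, contains $\mathbf 0$, and contains no vector of norm $R$. Hence $\rho_{\mathcal F}(\epsilon,S)\le R$, and Theorem 1 and (9) complete the proof. ∎

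*Proof of Corollary 2.* Here $L=O(\log m)$, so $\bar\epsilon\to\epsilon$, $S/L\to\infty$ and $L/N\to0$. Take any sequence of vectors feasible in the definition of $\rho_{\mathcal F_m}(\bar\epsilon,S/L)$. It is bounded, because $h_l\in\mathcal F_m$. Along a convergent subsequence with a common $k$, the limit $\mathbf v$ satisfies (5) with $w=0$ for every enumerated step function.

These functions are $L_2(\bar G)$-dense among the measurable functions into $[0,1]$. Therefore Lemma 3 applies to $\mathbf v$ for every value of $S\ge n/\epsilon^2$, and $\|\mathbf v\|_\infty\le C\rho_\infty$. Thus $\limsup_m\rho_{\mathcal F_m}(\bar\epsilon,S/L)\le C\rho_\infty$, and (6) gives the claim. ∎

### A.6 Proof of Theorem 3

For densities, let $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Recall that $\mathrm{TV}\le d_H$, and that both $d_H^2$ and $\mathrm{TV}$ are subadditive over products. Write $[g]$ for a nonnegative function $g$ normalized to be a density. If $p$ is a density and $p+A$ and $p+A+B$ are nonnegative with positive integrals, then
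$$
d_H^2(p,[p+A])\le4\int\frac{A^2}p,\qquad
\mathrm{TV}\big(p^{\otimes n},[p+A+B]^{\otimes n}\big)\le2\Big(n\int\frac{A^2}p\Big)^{1/2}+2n\int|B| . \tag{11}
$$
The first bound holds because normalization at most doubles the $L_2$ distance between square roots. For the second, we may assume $\int A^2/p\le1/4$. Then $\int(p+A)\ge1/2$, so $\mathrm{TV}([p+A],[p+A+B])\le2\int|B|$, and the triangle inequality applies.

The next lemma adapts the mixing argument of Qiao and Valiant to an adversary who cannot move covariates. The subscript $X$ denotes a covariate marginal, and $P_0=Q$.

**Lemma 4.** Let $\epsilon\ge m^{-1/2}$, and suppose that $\theta$ and $\theta'$ satisfy
$$
\sum_{j=0}^mn_j\,d_H^2(P_{j,X},P'_{j,X})\le\frac1{100},\qquad
\max_{j\in[m]}\mathrm{TV}(P_j^{\otimes n},P_j'^{\otimes n})\le\frac\epsilon{100}.
$$
Then some adversary in (2) brings the data under $\theta'$ within total variation $1/2$ of the clean data under $\theta$.

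*Proof.* Let $R_j$ be the law of $n$ samples with covariates from $P'_{j,X}$ and labels from the conditional law under $P_j$. Then $\mathrm{TV}(R_j,P_j^{\otimes n})\le\sqrt n\,d_H(P_{j,X},P'_{j,X})$. By the Cauchy–Schwarz inequality, the average of these distances over $j\in[m]$ is at most $0.1/\sqrt m\le0.1\epsilon$.

The laws $P_j'^{\otimes n}$ and $R_j$ have the same covariate marginal. Given the covariates, the adversary couples the two label vectors maximally, independently across sources. Source $j$ is changed with probability $\mathrm{TV}(P_j'^{\otimes n},R_j)$, so at most $0.11\epsilon m$ sources are changed on average.

If more than $\epsilon m$ changes are needed, the adversary does nothing. By Markov's inequality, this has probability at most $0.11$. Without this restriction, the output would differ in law from the clean data under $\theta$ only through the covariates, hence by at most $0.1$. The total distance is at most $0.21$. ∎

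We build alternatives from positive weights $a_{jl}$ and nonnegative functions $\tilde\pi_l$, giving domain $j$ the joint density $[a_{jl}\tilde\pi_l(x)]$ in $(x,l)$. Every such family satisfies (1), with $G'_l$ having density $[\tilde\pi_l]$ and $p'_{jl}\propto a_{jl}\int\tilde\pi_l$.

In each construction below, $c$ is a small constant, and the $\mathbf p_j$ and $G_l$ move by $O(c)$ in total variation. Hence $\theta'\in\Theta(\psi,\gamma)$. It suffices to obtain each term of $r(S_+)$ separately. Write $g_j=\sum_lp_{jl}\pi_l$, and note that $2K\psi\le g_j\le K$.

**Step 1: the target sample.** Change only $\mathbf q^*$, by $cN^{-1/2}(\mathbf e_1-\mathbf e_2)$. By (11), the two clean laws are within $O(c)$ in total variation. This gives the term $N^{-1/2}$.

**Step 2: moving mass within the overlap.** Say that classes $1$ and $2$ overlap, and let $o=\min(\pi_1,\pi_2)$. For a reference vector $\mathbf p^\circ\in\{\mathbf q^*,\bar{\mathbf p}\}$ and $0<\delta\le c$, set
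$$
\tilde\pi_1=\pi_1+\delta o/p_1^\circ,\qquad\tilde\pi_2=\pi_2-\delta o/p_2^\circ .
$$
Keep the other classes, and take $a_{jl}=p_{jl}$. Then $q_1'/q_2'\ge(1+\delta\omega)q_1^*/q_2^*$, so $\|\mathbf q'-\mathbf q^*\|_\infty\gtrsim\delta$. The unnormalized covariate density of domain $j$ is $g_j+\delta o\,(p_{j1}/p_1^\circ-p_{j2}/p_2^\circ)$. By (11),
$$
d_H^2(P_j,P_j')\lesssim\delta^2,\qquad d_H^2(P_{j,X},P'_{j,X})\lesssim\delta^2\|\mathbf p_j-\mathbf p^\circ\|_2^2 .
$$
We use this construction three times.

- Take $\mathbf p^\circ=\mathbf q^*$ and $\delta=c/\sqrt{mn}$. The target marginal is unchanged, and the clean laws are within $O(c)$. This gives the term $(mn)^{-1/2}$.
- Take $\mathbf p^\circ=\mathbf q^*$ and $\delta=c\epsilon/\sqrt n$. An adversary who may replace covariates couples whole sources maximally, and exceeds its budget with probability $O(c)$. This proves the claim about arbitrary sources.
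- For the last term of $r(S_+)$ we may assume $\epsilon\ge m^{-1/2}$, since otherwise $(mn)^{-1/2}$ dominates it. Take $\mathbf p^\circ=\bar{\mathbf p}$ and $\delta=c\min\{\epsilon/\sqrt n,S_+^{-1/2}\}$. Then Lemma 4 applies.

Let $r_0=\min\{\epsilon/\sqrt n,\rho(\epsilon,S_+)/2\}$. For a large constant $C_3$, the third choice settles the case $r_0\le C_3S_+^{-1/2}$, which includes $S_+=0$. Assume from now on that $r_0>C_3S_+^{-1/2}$.

**Step 3: moving one class along the affine hull.** By (9), there are $k$ and $\mathbf v^0\in\mathcal V$ with $\|\mathbf v^0\|_\infty=r_0$ and $J_k(\mathbf v^0)\le1$, where $J_k$ is computed with $S_+$. Partition $\mathcal X$ into $E_1,E_2,E_3$ according to which term attains the minimum in (7) at $\mathbf v^0$. Put
$$
\mathbf v=c\mathbf v^0,\qquad\xi=c\max(\nu_{\mathbf v^0},-\pi_k)\mathbb 1_{E_1\cup E_2},\qquad\eta=\nu_{\mathbf v}-\xi .
$$
Then $\eta=c\nu_{\mathbf v^0}$ on $E_3$, and $\eta=-c(\pi_k+\nu_{\mathbf v^0})_-$ elsewhere. We also have $\pi_k+\xi\ge0$ and $|\xi|,|\eta|\le|\nu_{\mathbf v}|\le cKr_0$. The bound $J_k(\mathbf v^0)\le1$ gives
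$$
\int_{E_1}\frac{\xi^2}{\pi_k}\le\frac{c^2\epsilon^2}n,\qquad\int_{E_2}|\xi|\le\frac{c\epsilon}n,\qquad\|\eta\|^2\le\frac{c^2}{S_+}. \tag{12}
$$

Define the weights $\mathbf a_j=\mathbf p_j-p_{jk}\mathbf v/(1+v_k)$. They are positive, sum to one, and satisfy $\mathbf a_j+a_{jk}\mathbf v=\mathbf p_j$. Define further
$$
b_{\mathbf p}(x)=\frac{p_k}{(1+v_k)\sum_lp_l\pi_l(x)},\qquad
T=\frac1{1-b_{\bar{\mathbf p}}\,\eta},\qquad
\tilde\pi_l=T\,(\pi_l+\xi\mathbb 1\{l=k\}).
$$
On $\{\mathbf p\in\triangle_K:\min_lp_l\ge2\psi\}$, the function $b_{\mathbf p}(x)$ is bounded and Lipschitz in $\mathbf p$, uniformly in $x$. For small $c$, it follows that $T\asymp1$ and $|T-1|\lesssim|\eta|$. We now check the two conditions of Lemma 4 and the separation.

*Covariates.* Since $a_{jk}/g_j=b_{\mathbf p_j}$,
$$
\sum_la_{jl}\tilde\pi_l=T(g_j-a_{jk}\eta)=g_j\{1+T(b_{\bar{\mathbf p}}-b_{\mathbf p_j})\eta\}.
$$
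By (11) and (12), $\sum_jn_jd_H^2(P_{j,X},P'_{j,X})\lesssim S_+\|\eta\|^2\le c^2$.

*Labeled sources.* Write $a_{jl}\tilde\pi_l=p_{jl}\pi_l+A+B$, where
$$
A=(a_{jl}T-p_{jl})\pi_l+a_{jk}T\xi\mathbb 1_{E_1}\mathbb 1\{l=k\},\qquad B=a_{jk}T\xi\mathbb 1_{E_2}\mathbb 1\{l=k\}.
$$
Here $p_{jl}\pi_l+A\ge0$ and $|a_{jl}T-p_{jl}|\lesssim cr_0\le c\epsilon/\sqrt n$. Applying (11) on $\mathcal X\times[K]$ and using (12) gives $\mathrm{TV}(P_j^{\otimes n},P_j'^{\otimes n})\lesssim c\epsilon$. Hence Lemma 4 applies for small $c$.

*Separation.* Since $\int\xi=-\int\eta$, we have $\int\tilde\pi_l=1+O(\|\eta\|)$ for every $l$. Thus $\mathbf q'=\mathbf a_0+O(\|\eta\|)$, and
$$
\|\mathbf q'-\mathbf q^*\|_\infty\ge c\big(\psi r_0-CS_+^{-1/2}\big).
$$
The constant $C$ depends on neither $c$ nor $C_3$. Choosing $C_3=2C/\psi$ gives $\|\mathbf q'-\mathbf q^*\|_\infty\gtrsim r_0$.

**Step 4: consequences.** On clean data from $\theta$, an honest set contains $\mathbf q^*$ with probability at least $0.9$, and contains $\mathbf q'$ with probability at least $0.4$. Its diameter is therefore at least $\|\mathbf q'-\mathbf q^*\|_\infty$ with probability at least $0.3$. This bounds $D(\theta)$ from below. The statement about estimators is Le Cam's two-point inequality. ∎

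### A.7 Proof of Corollaries 3 and 4

*Proof of Corollary 3.* Let
$$
t=\min\{\epsilon^2S/n,\ n^{1/(1+\alpha)}\}\ge1,\qquad\delta_*=\epsilon n^{-1/2}t^{-(1-\alpha)/2}.
$$
The claimed rate is equivalent to $N^{-1/2}+\delta_*$.

For the upper bound, use the sets $A_l=\{\pi_l\ge4Kt\max_{k\ne l}\pi_k\}$ in Corollary 1, with $b\gtrsim t^{-\alpha}$. Up to constants, the ratios of the first three terms there to $\delta_*$ are at most
$$
1,\qquad t^{(1+\alpha)/2}n^{-1/2},\qquad \{nt/(\epsilon^2S)\}^{1/2}.
$$
Each is at most one. The fourth term is at most the second, because $1/S\le\epsilon/n$. Since $\bar\epsilon\lesssim\epsilon$, Theorem 1 and (9) give the upper bound.

For the lower bound, take the specified pair $k\ne l$ and $\mathbf v=\delta(\mathbf e_l-\mathbf e_k)$ with $\delta=c\delta_*$. The last term of (7) vanishes. On $\{\pi_l<t\pi_k\}$,
$$
\int_{\{\pi_l<t\pi_k\}}\frac{(\pi_l-\pi_k)^2}{\pi_k}\le2+\int_1^tG_l(\pi_l\ge u\pi_k)\,du\lesssim t^{1-\alpha},
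$$
so this region contributes $O(c^2)$ to $J_k(\mathbf v)$. On its complement, $|\nu_{\mathbf v}|\le\delta\pi_l$, and the contribution is at most a constant times
$$
t^{-\alpha}\min\{n\delta/\epsilon,\ S\delta^2\}=\min\{c\sqrt n\,t^{-(1+\alpha)/2},\ c^2\epsilon^2S/(nt)\}\le c .
$$
Hence $\rho(\epsilon,S)\gtrsim\delta_*$. Since $\delta_*\le\epsilon/\sqrt n$, the claim follows from (8). ∎

*Proof of Corollary 4.* If $\chi^2(G_l\|G_k)<\infty$ for some $l\neq k$, then $J_k(\delta\mathbf e_l-\delta\mathbf e_k)\le n\delta^2\chi^2(G_l\|G_k)/\epsilon^2$ for $\delta\in[0,1]$. Thus $\sqrt n\rho/\epsilon$ is bounded away from zero.

Suppose instead that both divergences are infinite. Fix $a>0$ and put $\Delta=|\pi_1-\pi_2|$. For either $k$ and either $\mathbf v\in\mathcal V$ with $\|\mathbf v\|_\infty=a\epsilon/\sqrt n$, Fatou's lemma gives
$$
J_k(\mathbf v)\ge\int\min\{a^2\Delta^2/\pi_k,\ a\sqrt n\,\Delta,\ a^2(\epsilon^2S/n)\Delta^2\}\to\infty .
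$$
By (9), $\rho\le a\epsilon/\sqrt n$ eventually. Since $a$ is arbitrary, $\rho=o(\epsilon/\sqrt n)$. ∎
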